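# Tuning $\epsilon$-insensitive SVMs by their truncated training error

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a support vector machine (SVM) with the $\epsilon$-insensitive loss, $\epsilon>0$, cannot overfit a bounded loss of the residual that is constant outside its tube. For i.i.d. data from any distribution, any kernel, and any regularization parameter, the training error for such a loss satisfies Bernstein's inequality as if it were measured on an independent test set, up to a logarithmic term. The same holds for excess losses. Under a variance bound, choosing among $M$ SVMs by a truncated training error therefore satisfies an oracle inequality for the truncated risk. Its leading constant is arbitrarily close to 1, its remainder is of order $(\ln M)/n$, and the oracle is trained on all $n$ observations. This covers estimation of the conditional median under symmetric unimodal noise with bounded, uniformly peaked densities, if the candidate values of $\epsilon$ are bounded away from 0. For $\epsilon=0$, no method estimates the truncated test error uniformly over kernels, regularization parameters, and distributions.

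## 1 Introduction

Let $H$ be the reproducing kernel Hilbert space of a jointly measurable kernel $k$ on $X$, and let $D=(z_1,\dots,z_n)$ consist of points $z_i=(x_i,y_i)$ in $Z:=X\times\mathbb R$. For $C>0$ and $\epsilon\ge0$, the SVM for regression [15] returns the minimizer $f_D\in H$ of

$$\frac12\|f\|_H^2+C\sum_{i=1}^n\max\{0,|y_i-f(x_i)|-\epsilon\}.\tag{1}$$

The usual regularization parameter is $\lambda=1/(2Cn)$. One has $f_D=\sum_i\beta_ik(x_i,\cdot)$, where $\beta$ maximizes

$$\sum_{i=1}^n y_i\beta_i-\epsilon\sum_{i=1}^n|\beta_i|-\frac12\sum_{i,j=1}^n\beta_i\beta_jk(x_i,x_j)\qquad\text{over }[-C,C]^n.\tag{2}$$

The points with $\beta_i\ne0$ are the support vectors, and $\#SV(f_D)$ is their number.

Steinwart and Christmann [13] proved that, for rich kernels, slowly vanishing $\lambda$, and under mild conditions on the distribution, $\#SV(f_D)/n$ approaches the probability of falling outside the $\epsilon$-tube around the Bayes function. They also described a trade-off between sparsity and accuracy under symmetric unimodal noise. On a given training set, however, only one side of this trade-off seems to be visible: support vectors can be counted, whereas measuring accuracy appears to need fresh data.

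We show that sparsity makes the accuracy visible too. For $0<a\le\epsilon$, the truncated training error

$$\frac1n\sum_{i=1}^n\min\Big\{\frac{|y_i-f_D(x_i)|}{a},\,1\Big\}\tag{3}$$

concentrates like a validation error on $n$ new observations, however rich the kernel and however large $C$. Intuitively, an overfitting SVM pulls residuals only as far as the boundary of its tube, where (3) still charges them in full. Under a variance bound, the kernel, $C$, and $\epsilon\ge a$ can consequently be selected from finitely many candidates by minimizing (3), at a cost of order $1/n$.

The closest earlier results are due to Campi and Garatti [3, 4]. They bound the probability of falling outside the tube in terms of $\#SV(f_D)$, without conditions on the kernel. Exact laws for such probabilities are studied in [2], and bounds for the distribution function of a cost are given in [5]. In the typical case that $\#SV(f_D)$ is a proper fraction of $n$, certificates of this kind have width at least of order $n^{-1/2}$, so they cannot rank SVMs that learn at faster rates. Bounds for stable compression schemes [7] contain the term $\#SV(f_D)/n$, which then does not vanish. Stability bounds [1, 8] contain a term of order at least $1/(\lambda n)$. Hold-out selection does have fast oracle inequalities, see [11], and [10] for the $\epsilon$-insensitive loss, but its oracle is trained on only part of the data. We know of no earlier fast-rate oracle inequality that covers SVMs trained on the whole sample with arbitrary kernels and regularization.

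## 2 Main results

We first isolate the property of (1) that we use. A *learning method* assigns a function $f_D:X\to\mathbb R$ to every $D\in Z^N$, $N\ge0$, such that $(D,x)\mapsto f_D(x)$ is measurable and does not depend on the order of the points in $D$. We fix $a>0$ and write

$$T(f):=\{(x,y)\in Z:|y-f(x)|<a\}.$$

**Definition 2.1** *A learning method is $a$-insensitive if $f_{(D,z)}=f_D$ whenever $z\in T(f_D)$ or $z\in T(f_{(D,z)})$.*

**Lemma 2.2** *For every kernel, every $C>0$, and every $\epsilon\ge a$, the SVM (1) is $a$-insensitive.*

The parameters may depend on the nominal sample size $n$. They are simply held fixed when points are added or removed.

Definition 2.1 does not require convexity. For example, fix radii $a_0>\dots>a_m=a$ and put $f^{(0)}:=0$. To obtain $f^{(s)}$, apply any learning method to the points with $|y-f^{(s-1)}(x)|\ge a_{s-1}$, and clip its output pointwise to within $a_{s-1}-a_s$ of $f^{(s-1)}$. The resulting tubes are nested, so a point in the last tube is never used. By induction its presence changes no $f^{(s)}$, and hence $f^{(m)}$ is $a$-insensitive.

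An *$a$-score* is a measurable $\ell:\mathbb R\to[0,1]$ with $\ell(r)=1$ for $|r|\ge a$. The main example is $\ell_a(r):=\min\{|r|/a,1\}$. For a distribution $\mathrm P$ on $Z$ we put $\ell_f(x,y):=\ell(y-f(x))$ and

$$\mathcal R_{\ell,\mathrm P}(f):=\mathbb E_{\mathrm P}\ell_f,\qquad \mathcal R_{\ell,D}(f):=\mathbb E_D\ell_f,\qquad \Lambda(f):=\frac12\ln\min\Big\{n,\frac1{\mathrm P(T(f))}\Big\}.$$

Here $\mathbb E_D$ is the average over $D$, and $\mathbb E_{\mathrm P}$ integrates over a new point with $D$ fixed. Our first main result reads as follows.

**Theorem 2.3** *Let $\mathrm P$ be a distribution on $Z$, $D\mapsto f_D$ be $a$-insensitive, $\ell$ be an $a$-score, and $g:Z\to[0,1]$ be measurable. Put $h_D:=\ell_{f_D}-g$ and let $n\ge1$.*

*(i) If $D$ consists of $N$ independent draws from $\mathrm P$, where $N$ is Poisson with mean $n$, then for all $t\in\mathbb R$ we have*

$$\mathbb E\exp\Big(t\sum_{i=1}^Nh_D(z_i)-n\,\mathbb E_{\mathrm P}\big(e^{th_D}-1\big)\Big)=1.$$

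*(ii) If $D\sim\mathrm P^n$, then for all $t\in(0,1]$ and $\tau>0$ we have, with probability at least $1-9e^{-\tau}$,*

$$\big|\mathbb E_Dh_D-\mathbb E_{\mathrm P}h_D\big|\le t\,\mathbb E_{\mathrm P}h_D^2+\frac{\tau+\Lambda(f_D)}{tn}.\tag{4}$$

Part (i) is exactly the identity that holds when the sum runs over an independent Poisson test sample. Part (ii) differs from Bernstein's inequality for such a test set of size $n$ only in constants and in the term $\Lambda(f_D)$. This term is at most $\frac12\ln n$, and it stays bounded when the mass of the tube is bounded away from 0.

Definition 2.1 says that the complement of $T(f_D)$ is a stopping set in the sense of stochastic geometry. Part (i) combines two ideas from that field, namely the change of measure on a stopping set [12, 16] and the spatial Markov property, see [9]. We give a direct proof, which also yields the bound for fixed $n$. What makes these ideas useful here is that, outside the tube, the *excess* loss $h_D$ equals the data-independent function $1-g$.

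Taking $g=0$ and $t^2=(\tau+\frac12\ln n)/n$ in (4) gives, with probability at least $1-9e^{-\tau}$,

$$\big|\mathcal R_{\ell,D}(f_D)-\mathcal R_{\ell,\mathrm P}(f_D)\big|\le2\sqrt{\frac{\tau+\frac12\ln n}{n}}.\tag{5}$$

(For $t>1$ this bound is trivial.) Note also that $\mathcal R_{\ell,D}(f_D)$ is the leave-one-out error for $\ell$. Indeed, deleting $z_i$ either leaves the solution unchanged, or $z_i$ has score 1 both before and after the deletion. This is the classical leave-one-out argument for support vectors [15]. Our results can thus also be read as results on leave-one-out cross-validation with $a$-scores that need no stability assumption.

To go below the resolution $n^{-1/2}$ of (5), we let $g$ be the score of a Bayes function. This gives our second main result.

**Theorem 2.4** *Let $\ell$ be an $a$-score, and let $f^*$ minimize $\mathcal R_{\ell,\mathrm P}$ over all measurable functions. Assume $\rho:=1-\mathcal R_{\ell,\mathrm P}(f^*)>0$ and write $\mathcal E(f):=\mathcal R_{\ell,\mathrm P}(f)-\mathcal R_{\ell,\mathrm P}(f^*)$. Assume further that there are $V\ge1$ and $v\ge0$ with*

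$$\mathbb E_{\mathrm P}(\ell_f-\ell_{f^*})^2\le V\mathcal E(f)+v\qquad\text{for all measurable }f.\tag{6}$$

*Let $f_1,\dots,f_M$ be the outputs of $M$ $a$-insensitive methods on the same $D\sim\mathrm P^n$, and fix $\eta\in(0,1)$ and $\tau>0$. Then, with probability at least $1-9e^{-\tau}$, all pairs $i,j$ with $\mathcal R_{\ell,D}(f_i)\le\mathcal R_{\ell,D}(f_j)$ satisfy*

$$(1-\eta)\mathcal E(f_i)\le(1+\eta)\mathcal E(f_j)+\frac{\eta v}{V}+\frac{4V}{\eta n}\Big(\tau+\ln M+\frac12\ln\frac{4V}{\rho\eta^2}\Big).$$

The remainder does not involve the kernels, the regularization parameters, or the numbers of support vectors. The comparison is with the functions actually obtained from all of $D$.

Let us now apply this to the conditional median. We assume that $\mathrm P(\,\cdot\,|x)$ has a density $y\mapsto q_x(y-f^*(x))$, where $f^*$ is measurable and $q_x$ is even and nonincreasing on $[0,\infty)$. We further assume that there are $\kappa,K>0$ with

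$$q_x(0)\le K\qquad\text{and}\qquad q_x(a/4)-q_x(3a/4)\ge\kappa\qquad\text{for all }x\in X.\tag{7}$$

The noise may depend on $x$ and need not have any moments. We measure accuracy by

$$d_b^2(f):=\int_X\min\{|f-f^*|^2,b^2\}\,d\mathrm P_X .$$

If $\|f^*\|_\infty\le B$, then $f$ clipped to $[-B,B]$ has squared $L_2(\mathrm P_X)$-error at most $\max\{1,4B^2/b^2\}\,d_b^2(f)$.

**Corollary 2.5** *Let the noise be symmetric and unimodal and satisfy (7). Let $f_1,\dots,f_M$ be SVMs trained on $D\sim\mathrm P^n$ with arbitrary fixed kernels, parameters $C_j>0$, and $\epsilon_j\ge a$. Let $\hat f$ be one that minimizes (3), and let $\tau\ge1$.*

*(i) There is a constant $c$, depending only on $a,\kappa,K$, such that with probability at least $1-9e^{-\tau}$ we have*

$$d_{a/4}^2(\hat f)\le c\min_jd_{a/4}^2(f_j)+c\,\frac{\tau+\ln M}{n}.$$

*(ii) Assume in addition that $q_x=q$ for all $x$ and that $q$ has a nonnegative Fourier transform. Then for every $\eta>0$ there are $b,c>0$, depending only on $\eta,a,q$, such that with probability at least $1-9e^{-\tau}$ we have*

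$$d_b^2(\hat f)\le(1+\eta)\min_j\|f_j-f^*\|_{L_2(\mathrm P_X)}^2+c\,\frac{\tau+\ln M}{n}.$$

*Both assertions remain true if the selection and the minimum are restricted to the same nonempty, data-dependent subfamily.*

Part (ii) includes Gaussian, Laplace, logistic, and Student noise. The order $(\ln M)/n$ is already optimal for choosing among $M$ fixed functions under Gaussian noise [14]. The last sentence of the corollary applies in particular to the candidates with at most $m$ support vectors. Hence *the training residuals identify a nearly most accurate candidate for every sparsity budget simultaneously*.

For a fixed $\epsilon$, the fraction of support vectors is itself a training score. It is thus natural to ask whether one may simply pick the sparsest SVM.

**Corollary 2.6** *In the situation of Corollary 2.5, let all candidates use $\epsilon=a$, and assume in addition that*

$$\kappa u\le q_x(\epsilon-u)-q_x(\epsilon+u)\le Ku\qquad\text{for all }x\in X,\ u\in[0,\epsilon/4].\tag{8}$$

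*Let $\tilde f$ be a candidate with the fewest support vectors. Then there is a constant $c$, depending only on $\epsilon,\kappa,K$, such that with probability at least $1-9e^{-\tau}$ we have*

$$d_{\epsilon/4}^2(\tilde f)\le c\min_jd_{\epsilon/4}^2(f_j)+c\Big(\frac{\tau+\ln(Mn)}{n}\Big)^{2/3}.$$

*The exponent $2/3$ cannot be increased, even for $M=2$ and standard Gaussian noise.*

Under these assumptions, the conflict between sparsity and accuracy described in [13] concerns $\epsilon$ alone. *Once $\epsilon$ is fixed, the sparsest SVM is also the most accurate one, up to a constant factor and the above remainder.* The exponent has the same origin as the cube root rate of Chernoff's mode estimator [6]. Corollary 2.5 avoids it by also using the residuals inside the tube.

Finally, we show that neither the truncation nor the condition $\epsilon>0$ can be dropped from (5).

**Proposition 2.7** *Let $n\ge1$.*

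*(i) Let $\epsilon>0$, and let $\ell:\mathbb R\to[0,1]$ satisfy $\ell(y_0)\ne\ell(\epsilon)$ for some $y_0>\epsilon$. Then there are $X$, $\mathrm P$, $k$, and $C$ such that, almost surely,*

$$|\mathcal R_{\ell,D}(f_D)-\mathcal R_{\ell,\mathrm P}(f_D)|\ge\tfrac12|\ell(y_0)-\ell(\epsilon)|.$$

*(ii) Let $\epsilon=0$ and $a>0$. Then there are $X$, a bounded kernel, and $C$ such that for every measurable $\hat R:Z^n\to\mathbb R$ some distribution $\mathrm P$ satisfies*

$$\mathrm P^n\big(|\hat R(D)-\mathcal R_{\ell_a,\mathrm P}(f_D)|\ge0.4\big)\ge0.4 .$$

Our constants accordingly deteriorate for thin tubes. For Gaussian noise, for example, the proof below gives $V$ of order $a^{-3}$ as $a\to0$. Moreover, although Theorems 2.3 and 2.4 need no symmetry, for asymmetric noise the minimizer of the score need not be the function that the SVM estimates.

## 3 Proofs

***Proof of Lemma 2.2:*** Fix $D$ and $z=(x,y)$. The objectives (1) for $D$ and for $(D,z)$ agree on $U:=\{f\in H:|y-f(x)|<a\}$, and $U$ is open because point evaluations are continuous. If the minimizer of one objective lies in $U$, it is therefore a local minimizer of the other. By strict convexity it is the unique global one.

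Invariance under permutations is clear. For measurability, subtract $\delta\|\beta\|_2^2$ from (2). The maximizer is then unique and continuous in the labels and the Gram matrix. As $\delta\to0$ it converges to the solution of (2) with minimal norm, which is thus measurable. ∎

For $D\in Z^N$ we write $I(D):=\{i:z_i\notin T(f_D)\}$, and $D_I$ denotes the subsample with indices in $I$. Let $B_m$ be the set of all $S\in Z^m$ with $I(S)=\{1,\dots,m\}$. Decompositions like the following one also underlie the scenario approach [2, 3, 4].

**Lemma 3.1** *For an $a$-insensitive method we have $I(D)=I$ if and only if $D_I\in B_{|I|}$ and $z_j\in T(f_{D_I})$ for all $j\notin I$. In this case $f_D=f_{D_I}$.*

***Proof:*** If $I(D)=I$, delete the points $z_j$, $j\notin I$, one at a time. Each lies in the tube of the current solution, so by Definition 2.1 the solution never changes. Hence $f_{D_I}=f_D$, and both conditions follow. Conversely, if the two conditions hold, add these points to $D_I$ one at a time. Again the solution never changes, so $f_D=f_{D_I}$ and $I(D)=I$. ∎

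We also need a standard bound for the Poisson probabilities $p_j(s):=e^{-s}s^j/j!$. Fourier inversion and $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$ give, for $s>0$,

$$p_j(s)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-s(1-\cos\omega)}\,d\omega\le\sqrt{\frac{\pi}{8s}}.$$

Since also $p_j(s)\le1$, we obtain

$$p_j(s)\max\{1,\sqrt s\}\le1\qquad\text{for all }j\ge0,\ s\ge0.\tag{9}$$

***Proof of Theorem 2.3:*** Fix $t\in\mathbb R$ and put $\mu:=n\mathrm P$, $\varphi_f:=e^{t(\ell_f-g)}$, and $\psi:=e^{t(1-g)}$. Since $\ell$ is an $a$-score, we have $\varphi_f=\psi$ outside $T(f)$. With $s(f):=\int_{T(f)}\varphi_f\,d\mu$, this gives

$$\int_Z\varphi_f\,d\mu=s(f)+\int_{Z\setminus T(f)}\psi\,d\mu.\tag{10}$$

For $N\ge0$ and a measurable $W:[0,\infty)\to[0,\infty)$ we define

$$A_N(W):=\frac1{N!}\int_{Z^N}W(s(f_D))\,\exp\Big(-\int_Z\varphi_{f_D}\,d\mu\Big)\prod_{i=1}^N\varphi_{f_D}(z_i)\,d\mu^N(D).$$

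Inserting the definitions of $\mu$ and $\varphi_f$ shows that

$$A_N(W)=p_N(n)\,\mathbb E_{D\sim\mathrm P^N}\Big[W(s(f_D))\exp\Big(t\sum_{i=1}^Nh_D(z_i)-n\,\mathbb E_{\mathrm P}(e^{th_D}-1)\Big)\Big].\tag{11}$$

We now split the integral defining $A_N(W)$ according to the value of $I(D)$. By permutation invariance, the $\binom Nm$ index sets $I$ of size $m$ contribute equally. By Lemma 3.1, the subsample $S:=D_I$ ranges over $B_m$, each of the other $N-m$ points ranges over $T(f_S)$, and $f_D=f_S$. Integrating out these other points gives the factor $s(f_S)^{N-m}$. On the points of $S$ we have $\varphi_{f_S}=\psi$. Together with (10), this yields

$$A_N(W)=\sum_{m=0}^N\int_{B_m}W(s(f_S))\,p_{N-m}(s(f_S))\,d\nu_m(S),\tag{12}$$

where, for $S=(z_1,\dots,z_m)$,

$$d\nu_m(S):=\frac1{m!}\exp\Big(-\int_{Z\setminus T(f_S)}\psi\,d\mu\Big)\prod_{i=1}^m\psi(z_i)\,d\mu^m(S).$$

All terms are nonnegative, so summing (12) over $N$ with $W=1$ gives

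$$\sum_{N\ge0}A_N(1)=\sum_{m\ge0}\nu_m(B_m).\tag{13}$$

Apart from boundedness and nonnegativity, the derivation of (13) used only that $\varphi_f=\psi$ outside $T(f)$, and the right-hand side depends only on $\psi$. We may therefore evaluate it by replacing $\varphi_f$ with $\psi$ on all of $Z$. The left-hand side then becomes $\sum_Np_N(\int\psi\,d\mu)=1$. Consequently,

$$\sum_{m\ge0}\nu_m(B_m)=1.\tag{14}$$

Returning to the original $\varphi_f$, we obtain (i) from (11), (13), and (14).

To prove (ii), let $|t|\le1$ and $W(s):=\max\{1,\sqrt s\}$. Then (9), (12), and (14) give $A_n(W)\le1$. Since $\varphi_f\ge e^{-1}$, we have $s(f)\ge e^{-1}n\mathrm P(T(f))$, and thus

$$W(s(f))\ge e^{-1/2}\max\{1,n\mathrm P(T(f))\}^{1/2}=e^{-1/2}\sqrt n\,e^{-\Lambda(f)}.$$

Stirling's bound $n!\le e\,n^{n+1/2}e^{-n}$ shows $p_n(n)\ge1/(e\sqrt n)$. Moreover, $|th_D|\le1$, and $e^u-1\le u+u^2$ for $|u|\le1$. Inserting these three estimates into (11) gives

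$$\mathbb E_{D\sim\mathrm P^n}\exp\Big(tn(\mathbb E_Dh_D-\mathbb E_{\mathrm P}h_D)-t^2n\,\mathbb E_{\mathrm P}h_D^2-\Lambda(f_D)\Big)\le e^{3/2}.$$

Markov's inequality for $t$ and for $-t$, together with $2e^{3/2}<9$, now yields (4). ∎

***Proof of Theorem 2.4:*** We first absorb $\Lambda$ into the excess risk. Since $\ell_f\ge\mathbf 1_{Z\setminus T(f)}$, we have $\mathrm P(T(f))\ge\rho-\mathcal E(f)$. If $\mathcal E(f)\le\rho/2$, it follows that $1/\mathrm P(T(f))\le2/\rho$. Otherwise $n\le2n\mathcal E(f)/\rho$. In both cases,

$$2\Lambda(f)\le\ln\frac2\rho+\ln\max\{1,n\mathcal E(f)\}.$$

Put $t:=\eta/(2V)$. For $u\ge0$ and $\sigma\in(0,1]$ we have $\ln\max\{1,u\}\le\sigma u+\ln(1/\sigma)$. With $\sigma:=\eta t$ we conclude that

$$\frac{\Lambda(f)}{tn}\le\frac\eta2\,\mathcal E(f)+\frac1{2tn}\ln\frac{4V}{\rho\eta^2}.\tag{15}$$

The rest is the usual hold-out argument, see [11]. We apply (4) to each method, with $g:=\ell_{f^*}$ and with $\tau+\ln M$ in place of $\tau$. By a union bound, (6), and (15), with probability at least $1-9e^{-\tau}$ all $j$ satisfy

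$$\big|\mathcal R_{\ell,D}(f_j)-\mathcal R_{\ell,D}(f^*)-\mathcal E(f_j)\big|\le\eta\,\mathcal E(f_j)+r,$$

where

$$r:=\frac{\eta v}{2V}+\frac{2V}{\eta n}\Big(\tau+\ln M+\frac12\ln\frac{4V}{\rho\eta^2}\Big).$$

On this event, $\mathcal R_{\ell,D}(f_i)\le\mathcal R_{\ell,D}(f_j)$ implies $(1-\eta)\mathcal E(f_i)-r\le(1+\eta)\mathcal E(f_j)+r$. ∎

***Proof of Corollary 2.5:*** We use $\ell=\ell_a$ and the inner excess risks

$$\Phi_x(u):=\int_{\mathbb R}\big(\ell(y-u)-\ell(y)\big)q_x(y)\,dy,$$

for which $\mathcal E(f)=\int\Phi_x(f(x)-f^*(x))\,d\mathrm P_X(x)$. The function $\Phi_x$ is even and vanishes at 0. For $u\ge0$ we have

$$a\Phi_x'(u)=\int_0^a\big(q_x(u-s)-q_x(u+s)\big)\,ds\ge0,$$

because $|u-s|\le u+s$. In particular, $f^*$ minimizes $\mathcal R_{\ell,\mathrm P}$. Furthermore, $\Phi_x'$ is absolutely continuous, $\Phi_x'(0)=0$, and almost everywhere

$$a\Phi_x''(u)=2q_x(u)-q_x(u-a)-q_x(u+a).$$

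By (7), the right-hand side is at most $2K$ everywhere and at least $2\kappa$ on $[0,a/4]$. Using the monotonicity of $\Phi_x$ beyond $a/4$, we find

$$\kappa\min\{u^2,a^2/16\}\le a\Phi_x(u)\le\min\{Ku^2,a\},\qquad u\in\mathbb R.\tag{16}$$

Thus $\mathcal E(f)$ and $d_{a/4}^2(f)$ agree up to factors that depend only on $a,\kappa,K$.

Next, we have $|\ell_f-\ell_{f^*}|\le(4/a)\min\{|f-f^*|,a/4\}$. By (16), condition (6) therefore holds with $v=0$ and $V=16/(a\kappa)$. Since $q_x\ge\kappa$ on $[-a/4,a/4]$, we also have $a\kappa\le2$, so that $V\ge1$, and $\rho\ge3a\kappa/8$. Lemma 2.2 and Theorem 2.4 with $\eta=1/2$ now give (i).

For (ii), note that the triangle function $w:=1-\ell_a$ has a nonnegative, integrable Fourier transform $\hat w$. Fourier inversion shows that $\Phi:=\Phi_x$ satisfies

$$\Phi(u)=\int_{\mathbb R}(1-\cos\omega u)\,d\zeta(\omega),\qquad d\zeta:=\frac1{2\pi}\hat w\hat q\,d\omega\ge0.$$

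Let $\gamma:=\frac12\int\omega^2\,d\zeta$. Fatou's lemma and (16) give $\gamma\le K/a$. Hence $\Phi(u)\le\gamma u^2$ for all $u$, and $\Phi(u)/u^2\to\gamma$ as $u\to0$ by dominated convergence. By (16) we also have $\gamma\ge\kappa/a$.

Choose $\eta'\in(0,1)$ with $(1+\eta')/(1-\eta')^2\le1+\eta$. Since $\Phi$ is nondecreasing on $[0,\infty)$, there is a $b>0$ such that $\Phi(u)\ge(1-\eta')\gamma\min\{u^2,b^2\}$ for all $u$. Therefore

$$(1-\eta')\gamma\,d_b^2(f)\le\mathcal E(f)\le\gamma\|f-f^*\|_{L_2(\mathrm P_X)}^2,$$

and Theorem 2.4 with $\eta'$ gives (ii). The assertion on subfamilies holds because Theorem 2.4 covers all pairs simultaneously. ∎

For Corollary 2.6 we need to express the number of support vectors as a score.

**Lemma 3.2** *If the distributions $\mathrm P(\,\cdot\,|x)$ have no atoms, then almost surely every solution $\beta$ of (2) satisfies $\{i:\beta_i\ne0\}=\{i:|y_i-f_D(x_i)|\ge\epsilon\}$.*

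***Proof:*** By [13, Lemma 3.1], $\beta_i\neq0$ implies $|y_i-f_D(x_i)|\ge\epsilon$, and $\beta_i=0$ implies $|y_i-f_D(x_i)|\le\epsilon$. Let $D'$ be $D$ without $z_i$. If $\beta_i=0$, the other coefficients solve (2) for $D'$, so $f_D=f_{D'}$. Since $z_i$ is independent of $D'$, the event $|y_i-f_{D'}(x_i)|=\epsilon$ has probability 0. ∎

***Proof of Corollary 2.6:*** We use $\ell(r):=\mathbf 1\{|r|\ge\epsilon\}$, so that $\#SV(f_j)=n\mathcal R_{\ell,D}(f_j)$ almost surely by Lemma 3.2. The inner excess risk is now

$$\Phi_x(u)=\int_0^{|u|}\big(q_x(\epsilon-s)-q_x(\epsilon+s)\big)\,ds.$$

It is nondecreasing in $|u|$ and at most 1. By (8), it lies between $\kappa u^2/2$ and $Ku^2/2$ for $|u|\le\epsilon/4$. Hence $f^*$ is a minimizer, and $\mathcal E(f)$ again agrees with $d_{\epsilon/4}^2(f)$ up to constant factors. Moreover, $\rho\ge\epsilon\kappa/2$.

The functions $\ell(\cdot-u)$ and $\ell$ differ on a set of Lebesgue measure at most $2|u|$. By Jensen's inequality there is thus a constant $c_0=c_0(\epsilon,\kappa,K)$ such that, for all $V\ge1$,

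$$\mathbb E_{\mathrm P}(\ell_f-\ell_{f^*})^2\le\int_X\min\{1,2K|f-f^*|\}\,d\mathrm P_X\le c_0\sqrt{\mathcal E(f)}\le V\mathcal E(f)+\frac{c_0^2}{4V}.\tag{17}$$

Put $L:=\tau+\ln(Mn)$. If $L>n$, the claimed bound is trivial. Otherwise it follows from Theorem 2.4 with $\eta=1/2$, $V=(n/L)^{1/3}$, and $v=c_0^2/(4V)$.

To show that the exponent is sharp, let $X$ be a single point and $y_i=\delta+\xi_i$, where $\delta:=n^{-1/3}$ and the $\xi_i$ have the standard Gaussian density $q$. Let $f_1$ and $f_2$ be the SVMs with $C=1$ and the kernels $k=0$ and $k=1$, respectively. Then $f_1=0$ has squared error $n^{-2/3}$.

The objective of $f_2$ almost surely has, at the point $\delta+u$, the derivative

$$\delta+u-\sum_{i=1}^n\operatorname{sign}(\xi_i-u)\,\mathbf 1\{|\xi_i-u|>\epsilon\}.$$

For $u=\pm A/\sqrt n$ with fixed $A>0$, this derivative has mean $\pm(2q(\epsilon)A+o(1))\sqrt n$ and variance at most $n$. Chebyshev's inequality and convexity give $f_2-\delta=O_P(n^{-1/2})$.

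Let $N_0:=\#\{i:|\xi_i|\ge\epsilon\}$. We have $\mathcal E(f_2)=O_P(1/n)$, so (17) and (4) with $g=\ell_{f^*}$ and $t=n^{-1/4}$ show that

$$\#SV(f_2)-N_0=O_P(n^{1/4}\ln n).$$

On the other hand, $\#SV(f_1)-N_0$ is a sum of $n$ i.i.d. variables with values in $\{-1,0,1\}$, each with mean $O(\delta^2)$ and variance of exact order $\delta$. The sum thus has mean $O(n^{1/3})$ and standard deviation of exact order $n^{1/3}$. By Lindeberg's central limit theorem, it is below $-n^{1/3}$ with probability bounded away from 0 for large $n$.

Hence, with probability bounded away from 0, the sparser candidate is $f_1$. Its squared error is $n^{-2/3}$, whereas that of $f_2$ is $O_P(1/n)$. ∎

***Proof of Proposition 2.7:*** (i) Let $\mathrm P_X$ be uniform on $X:=\{1,\dots,2n\}$, and let $y=y_0$ almost surely. Take $k(x,x'):=\mathbf 1\{x=x'\}$ and $C:=y_0$. Then (1) separates over the points of $X$. Its solution equals $y_0-\epsilon$ at the observed points and 0 elsewhere. The training error is therefore $\ell(\epsilon)$, while the unobserved points have mass at least $1/2$ and loss $\ell(y_0)$.

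(ii) Let $\mathrm P_X$ be uniform on the unit sphere $X$ of $\mathbb R^n$, and let $k$ be the linear kernel. The Gram matrix $G$ of $n$ sample points is almost surely invertible. We consider the distributions given by $y=\langle\theta,x\rangle+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma\in\{0,2a\}$. Let $\mathrm Q_\sigma$ be the law of $D$ when $\theta$ is first drawn from $\mathcal N(0,s^2I)$.

Given the inputs, the label vector $\mathbf y$ has law $\mathcal N(0,s^2G+\sigma^2I)$ under $\mathrm Q_\sigma$. After division by $s$, both conditional laws converge in total variation to $\mathcal N(0,G)$ as $s\to\infty$. By dominated convergence we can thus fix $s$ such that $\mathrm Q_0$ and $\mathrm Q_{2a}$ have total variation distance at most $0.1$. We then fix $C$ with $\mathrm Q_0(\|G^{-1}\mathbf y\|_\infty>C)\le0.1$.

If $\sigma=0$ and $\|G^{-1}\mathbf y\|_\infty\le C$, then $\beta=G^{-1}\mathbf y$ solves (2). In this case $f_D$ interpolates the data, so $f_D=\langle\theta,\cdot\rangle$ and $\mathcal R_{\ell_a,\mathrm P}(f_D)=0$. If $\sigma=2a$, then $\int(1-\ell_a(r))\,dr=a$ shows that every $f$ satisfies

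$$\mathcal R_{\ell_a,\mathrm P}(f)\ge1-\frac{a}{2a\sqrt{2\pi}}\ge0.8 .$$

Since $\mathrm Q_0(\hat R\ge0.4)+\mathrm Q_{2a}(\hat R<0.4)\ge0.9$, the probabilities of an error of at least $0.4$ in the two mixtures add up to at least $0.8$. One of them is at least $0.4$, and hence so is the error probability for some fixed $\theta$ and $\sigma$. ∎
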